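# On the Polynomial Convergence of the Gibbs Sampler for Subanalytic Targets

Claude

*Autonomous unpublished manuscript*

### SUMMARY

We consider densities of the form $\exp(-U)\prod_j F_j^{a_j}$, where $U$ is bounded below and $U$ and the $F_j$ are semialgebraic or globally subanalytic, on an open support whose states communicate. For every such density the Gibbs sampler converges at a polynomial rate from almost every starting value, with no further condition on its kernel or on the boundary. If the density is bounded and has bounded support, the $L^1$-error after $n$ iterations is $O(n^{-1/2})$ in every dimension. If the density $\pi$ is continuous and the scores $\theta_i\,\partial\log\pi/\partial\theta_i$ have finite moments of order $s\ge1$, the error is $O(n^{-s/2})$, and $s=2$ gives a central limit theorem for bounded functions. Both exponents are the best possible for their classes.

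*Keywords:* CENTRAL LIMIT THEOREM; GIBBS SAMPLER; POLYNOMIAL RATE OF CONVERGENCE; RESOLUTION OF SINGULARITIES; WEAK POINCARÉ INEQUALITY

### 1. INTRODUCTION

This paper asks how slowly the Gibbs sampler can converge when its target is specified by algebraic or analytic formulae and constraints. Roberts and Polson (1994) obtained uniform convergence for a bounded continuous density with compact support and communicating states. They also needed conditions on the transition kernel, including boundedness, which they noted can fail at the boundary. Communication alone gives no rate. A cusp can destroy geometric convergence (Roberts and Rosenthal, 1998), and convergence can be arbitrarily slow even for the uniform distribution on a bounded connected open set (Bélisle, 1998).

We show that communication is enough for a large class of densities, which we call elementary. It contains the proper posteriors built from normal, gamma, beta and Student factors with fixed shape parameters, algebraic links and algebraic constraints. Theorem 1 gives a polynomial rate, from almost every starting value, for every elementary density with communicating states. The exponent comes from the sensitivity of the density to a small change in one co-ordinate. Theorem 2 shows that the exponent is at least $1/2$ for bounded densities with bounded support. Theorem 3 bounds it, for continuous densities, by moments of the score. Theorem 4 shows that these bounds cannot be improved.

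Existing rates rest on other kinds of hypothesis. Geometric and polynomial drift conditions (Román and Hobert, 2012; Jarner and Roberts, 2002) need a drift function for each model. Spectral bounds are available for convex bodies (Kook and Vempala, 2026), and under isoperimetry combined with uniform regularity (Goyal *et al.*, 2025). A recent preprint (arXiv:2612.42881) treats the cusp of Roberts and Rosenthal by comparison with a diffusion. We know of no earlier rate that holds for all semialgebraic regions, even with a uniform target.

The method is to attach to each point the distance $r$ over which $\pi$ is nearly constant, and to prove a Poincaré inequality for the weight $r^2\pi$. This weight is comparable to an elementary function, and resolution of singularities reduces it to finitely many log-concave pieces. Valette and Valette (2021) proved the unweighted Poincaré inequality on bounded subanalytic domains, and Durán *et al.* (2010) used related distance weights for the divergence equation. Narayanan *et al.* (2023) studied the Gibbs sampler on convex bodies through cubes that shrink near the boundary. We pass to rates by weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu *et al.*, 2022) and splitting (Nummelin, 1984).

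Throughout, $\pi$ is a probability density on $\mathbf R^p$, $p\ge2$, and $R=\{\pi>0\}$ is open. Let $P_if=E_\pi(f\mid\theta_{-i})$, where $\theta_{-i}$ omits the $i$th co-ordinate. One iteration redraws $\theta_1,\dots,\theta_p$ in turn from their full conditionals, so its operator is $K=P_1\cdots P_p$. It is well defined from almost every starting value. Write $K^{(n)}$ for the $n$-step transition density and

$$d_n(\theta)=\|K^{(n)}(\theta,\cdot)-\pi\|_1 .$$

We say that the sampler *converges with order $\gamma$* if $\int d_n\pi=O(n^{-\gamma})$ and $d_n(\theta)=O(n^{-\gamma})$ for almost every $\theta\in R$. Two states *communicate* if they are joined by a finite sequence in $R$ whose consecutive members differ in one co-ordinate. All states communicate if $R$ is connected. The letters $C$ and $c$ denote positive constants which may depend on $\pi$ and may change from line to line.

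### 2. ELEMENTARY DENSITIES

Call a subset of $\mathbf R^k$ *tame* if it is globally subanalytic, that is, subanalytic in the product $(\mathbf P^1)^k$ of projective lines. Call a function tame if its graph is. Semialgebraic sets are tame. So are subsets of a compact box defined by finitely many inequalities between functions analytic near the box. We use the following facts (van den Dries and Miller, 1996).

- **(T1)** Tame sets are closed under Boolean operations, products and projections. Hence arithmetic operations, suprema, infima and partial derivatives preserve tameness.
- **(T2)** A tame function on an open set is $C^1$ on an open tame subset of full measure.
- **(T3)** The fibres of a tame set under a co-ordinate projection have a bounded number of connected components.

A function on an open tame set is *elementary* if it equals

$$\exp(-U)\prod_{j=1}^mF_j^{a_j},$$

where $U$ is tame and bounded below, the $F_j$ are tame and positive, and the $a_j$ are real. It is extended by zero outside the set, and it need not be continuous. **In Sections 3–5 we assume the following.**

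- **(A)** There is an elementary probability density $\pi_0$ on $R$ with $c\pi_0\le\pi\le C\pi_0$.
- **(B)** All states in $R$ communicate.

We need two theorems of analytic geometry. The *uniformization theorem* says that a compact subanalytic set is the image, under an analytic map, of a compact analytic manifold of the same dimension (Bierstone and Milman (1988), theorem 0.1). The *resolution theorem* concerns an analytic function $F\not\equiv0$ near a point of $\mathbf R^p$ (Hironaka, 1964; Watanabe (2009), theorem 2.3). It gives a proper analytic map $\sigma$ from a $p$-dimensional manifold onto a neighbourhood of the point. In suitable co-ordinates about any point of the manifold, $F\circ\sigma$ and $\det D\sigma$ are monomials multiplied by non-vanishing analytic functions. Every analytic factor of $F\circ\sigma$ then has the same form.

*Lemma 1.* Let $h_1,\dots,h_L$ be positive tame functions on an open tame set $\Omega\subset\mathbf R^p$. Up to a null set, $\Omega$ is covered by the images of finitely many analytic maps $\varphi:(0,1)^p\to\Omega$ with the following properties.

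(a) Each of $|\varphi_i|$, $h_l\circ\varphi$ and $|\det D\varphi|$ has the form $u^mb(u)$, where $m\in\mathbf Z^p$ and $b$ is positive and analytic near $[0,1]^p$.

(b) For $h_1\circ\varphi$, either $m=0$ or $b$ is constant.

(c) The fibres of $\varphi$ have bounded cardinality.

*Proof.* After removing a null set and treating orthants separately, we may suppose that $\Omega\subset(0,\infty)^p$ and that the $h_l$ are continuous. Add $\theta_1,\dots,\theta_p$ and $\operatorname{dist}(\theta,\Omega^c)$ to the list, and let $H$ be the resulting map into a product of projective lines. The closure $X$ of $H(\Omega)$ is compact, subanalytic and $p$-dimensional. A point of $X$ with no co-ordinate equal to $0$ or $\infty$ lies in $H(\Omega)$.

Let $\Phi:M\to X$ be a uniformization, and let $\varphi$ consist of the $\theta$-co-ordinates of $\Phi$. Discard the components of $M$ on which $\varphi$ has rank less than $p$ everywhere, since their images are null. On each remaining component $\varphi$ takes values in $\Omega$ somewhere, so no co-ordinate of $\Phi$ is identically $0$ or $\infty$. Locally, therefore, each co-ordinate of $\Phi$, and also $\det D\varphi$, is a quotient of analytic functions that do not vanish identically. Apply the resolution theorem to the product of all these numerators and denominators.

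In a resulting chart, suppose that $h_1$ is represented as $u^mb(u)$ with some $m_k\ne0$. Replacing $u_k$ by $u_k|b(u)|^{1/m_k}$ gives (b). By compactness and properness, finitely many small cubes in such charts cover $M$. Remove their co-ordinate hyperplanes, whose images are null, and rescale each remaining quadrant to $(0,1)^p$. On a quadrant no co-ordinate of $\Phi$ is $0$ or $\infty$, so $\varphi$ maps into $\Omega$ and (a) holds. Finally, $\varphi$ is a tame local diffeomorphism, so (T3) gives (c). $\square$

Write $D_i=\theta_i\,\partial/\partial\theta_i$.

*Lemma 2.* Let $v$ be an integrable elementary function on an open tame set $\Omega$.

(a) If $h$ is positive and tame on $\Omega$, then $\int h^\delta v<\infty$ for some $\delta>0$.

(b) There are finitely many open sets $\Omega_k\subset\Omega$, covering $\Omega$ up to a null set, such that every bounded locally Lipschitz $g$ on $\Omega$ satisfies

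$$\inf_{a\in\mathbf R}\int_{\Omega_k}(g-a)^2v\le C\int_{\Omega_k}\sum_i(D_ig)^2v .$$

*Proof.* We may take $U>0$. Apply lemma 1 to $h_1=U$, the $F_j$ and $h$, and let the $\Omega_k$ be the images. In one chart put $u_k=\exp(-x_k)$, so that $x\in(0,\infty)^p$. The pull-back of $v\,d\theta$ lies between constant multiples of

$$\mu(dx)=\exp\{-\langle\beta,x\rangle-\kappa e^{-\langle m,x\rangle}\}\,dx$$

for some $\beta$, $m$ and $\kappa\ge0$. This measure is log-concave, and it is finite by lemma 1(c).

A finite log-concave measure has an exponential moment. Since $h\circ\varphi\le C\exp(C|x|)$, part (a) follows. Such a measure also satisfies a Poincaré inequality $\inf_a\int(g-a)^2d\mu\le C\int|\nabla g|^2d\mu$ (Bobkov, 1999). By lemma 1(a), the derivatives $\partial\log|\varphi_i|/\partial x_k$ are bounded, so

$$|\nabla_x(g\circ\varphi)|^2\le C\sum_i(D_ig)^2\circ\varphi .$$

Changing variables and using lemma 1(c) gives (b). $\square$

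### 3. GENERAL CASE

Let $\theta^{i,t}$ be $\theta$ with its $i$th co-ordinate multiplied by $e^t$. For $0<\epsilon\le1$, define the *roughness*

$$\omega(\epsilon)=\sum_{i=1}^p\ \sup_{|t|\le\epsilon}\ \pi_0\{\theta:\ \pi_0(\theta^{i,t})<\tfrac12\pi_0(\theta)\}. \tag{3.1}$$

For bounded measurable $f$, put

$$\Gamma=\sum_i(f-P_if)^2,\qquad \mathcal E(f)=\int\Gamma\pi,$$

using versions of $P_if$ that are bounded functions of $\theta_{-i}$. Until the end of the proof of lemma 4 we take $\pi=\pi_0$.

In each orthant we use the co-ordinates $y_i=\log|\theta_i|$ and the maximum norm. Then $D_i=\partial/\partial y_i$, and the target has density $q=\pi\prod_i|\theta_i|$ with respect to $dy$. Let $\Omega\subset R$ be an open tame set of full measure, avoiding the co-ordinate hyperplanes, on which $U$ and the $F_j$ are $C^1$. The function

$$G=1+\sum_i|D_i\log q|$$

is continuous on $\Omega$. It is tame in $\theta$, because $D_i\log q=1-D_iU+\sum_ja_jD_iF_j/F_j$. Put $\ell=1/G$ on $\Omega$ and $\ell=0$ elsewhere, and define

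$$r(y)=\inf_h\{\ell(y+h)+|h|\}.$$

Then $r$ is 1-Lipschitz, $r\le1$, and $r>0$ precisely on $\Omega$. If $y\in\Omega$ and $|h|\le r(y)/2$, then $\ell(y+h)\ge r(y)/2$, so

$$y+h\in\Omega,\qquad\left|\log\frac{q(y+h)}{q(y)}\right|\le\frac{2|h|}{r(y)},\qquad\frac12\le\frac{r(y+h)}{r(y)}\le\frac32 . \tag{3.2}$$

Replacing $|h|$ by $\max_i|e^{h_i}-1|$ in the definition of $r$ gives a function $r_0$ which is tame in $\theta$. We have $cr\le r_0\le Cr$, because the two penalties are comparable after truncation at 1.

The next lemma is the main estimate.

*Lemma 3.* Let $w=r^2+\sum_iP_i(r^2)$. For each bounded $f$ there is a number $a$ such that

$$\int(f-a)^2w\,\pi\le C\,\mathcal E(f).$$

*Proof.* We first smooth $f$. For $y\in\Omega$, let $Q_y$ be the cube with centre $y$ and side $r(y)$, and let $V(y)$ be the variance of $f$ under the uniform distribution on $Q_y$. Since $P_if$ does not depend on $y_i$, the Efron–Stein inequality gives

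$$V(y)\le r(y)^{-p}\int_{Q_y}\Gamma(z)\,dz .$$

If $z\in Q_y$, then expression (3.2) gives $|y-z|\le r(z)$, $r(y)\ge2r(z)/3$ and $q(y)\le eq(z)$. By Fubini's theorem,

$$\int V\pi\le C\,\mathcal E(f). \tag{3.3}$$

Let $\chi$ be a smooth probability density supported in $|h|\le1/8$, and put

$$g(y)=\int f(z)\,r(y)^{-p}\chi\left(\frac{z-y}{r(y)}\right)dz .$$

This function is bounded and locally Lipschitz on $\Omega$. The $y$-gradient of the kernel is bounded by $Cr(y)^{-p-1}$, is supported in $Q_y$ and integrates to zero. Hence $r^2\sum_i(D_ig)^2\le CV$ almost everywhere. Also

$$\int(f-g)^2\pi\le C\iint_{|z-y|\le r(y)/8}\{f(y)-f(z)\}^2\,\frac{q(y)}{r(y)^p}\,dz\,dy\le C\int V\pi .$$

For the second inequality, write $V(x)$ as a double integral over $Q_x\times Q_x$. For each pair $(y,z)$ in the display, $Q_x$ contains both points whenever $|x-y|\le r(y)/8$, and expression (3.2) applies to these $x$.

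Now apply lemma 2(b) to $g$ with $v=r_0^2\pi$. With inequality (3.3), this gives numbers $a_k$ such that

$$\int_{\Omega_k}(f-a_k)^2r^2\pi\le C\,\mathcal E(f). \tag{3.4}$$

Call $\Omega_k$ and $\Omega_l$ adjacent if their projections onto $\theta_{-i}$ meet for some $i$. They then contain compact boxes with a common non-degenerate projection $B$, and $r^2\pi$ is bounded away from zero on these boxes. By inequality (3.4), both $\int_B(P_if-a_k)^2$ and $\int_B(P_if-a_l)^2$ are at most $C\mathcal E(f)$. Hence $(a_k-a_l)^2\le C\mathcal E(f)$.

The adjacency graph is connected. To see this, let $W$ be the union of the sets in one component. For every $i$, the indicator $1_W$ agrees almost everywhere on $R$ with a function of $\theta_{-i}$. It is therefore almost everywhere constant on each open box in $R$. It takes the same constant value near two points of $R$ that differ in one co-ordinate. By assumption (B), $W$ has full measure, so there is no other component.

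Taking $a=a_1$, we obtain $\int(f-a)^2r^2\pi\le C\mathcal E(f)$. Finally, since $r\le1$,

$$\int(f-a)^2P_i(r^2)\pi\le2\mathcal E(f)+2\int(P_if-a)^2r^2\pi\le6\mathcal E(f)+4\int(f-a)^2r^2\pi .\qquad\square$$

The function $r$ is sensitive to singular sets which carry very little probability. We now replace it by the roughness. For use in Section 4, let $\omega^*(\epsilon)$ be defined by equation (3.1) with the $i$th event intersected with $\{P_i(r^2)<\epsilon^2\}$. Thus $\omega^*\le\omega$.

*Lemma 4.* For $|f|\le1$ and $0<\epsilon\le1$,

$$\operatorname{var}_\pi(f)\le C\epsilon^{-2}\mathcal E(f)+C\omega^*(\epsilon). \tag{3.5}$$

*Proof.* Let $\mathbf e_i$ be the $i$th unit vector. For $|t|\le\epsilon$, let $B_{i,t}$ be the set of $y$ in $R$ at which $P_i(r^2)<\epsilon^2$ and $\pi(y+t\mathbf e_i)/\pi(y)\notin[\frac12,2]$. Then $\pi(B_{i,t})\le3\omega^*(\epsilon)$. Ratios below $\frac12$ are covered by the definition of $\omega^*$. For ratios above 2, substitute $y'=y+t\mathbf e_i$ and use $q(y)\le eq(y')/2$.

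For $y$ in $R$ and $h\in[-\epsilon,\epsilon]^p$, put $z^0=y$ and $z^j=z^{j-1}+h_j\mathbf e_j$. Let $J$ be the least $j<p$ with $P_{j+1}(r^2)(z^j)\ge\epsilon^2$, and let $J=p$ if there is none. Call $h$ *admissible* for $y$ if $\pi(z^j)/\pi(z^{j-1})\in[\frac12,2]$ for $1\le j\le J$.

If admissibility first fails at step $j$, then $z^{j-1}\in B_{j,h_j}$ and $q(y)\le(2e)^pq(z^{j-1})$. So each $h$ is inadmissible on a set of probability at most $C\omega^*(\epsilon)$. Let $A$ be the set of $y$ for which at least half of the cube $[-\epsilon,\epsilon]^p$ is admissible. Markov's inequality gives

$$\pi(A^c)\le C\omega^*(\epsilon). \tag{3.6}$$

If $h$ is admissible and $J=p$, then $z^p$ belongs to

$$S=\{z:\ |z-y|\le\epsilon,\ |\log q(z)-\log q(y)|\le2p\}.$$

We claim that, for some $\eta\in(0,\frac12)$ independent of $y$ and $\epsilon$, the set $S\cap\{r<\eta\epsilon\}$ has volume at most $(2\epsilon)^p/4$. Put $Z_0=\{\ell<\eta\epsilon\}$ and $Z_i=Z_{i-1}+(-\eta\epsilon,\eta\epsilon)\mathbf e_i$, so that $\{r<\eta\epsilon\}\subset Z_p$. In the $\theta$-co-ordinates these sets belong to tame families, with $\eta\epsilon$ and $e^{\eta\epsilon}$ treated as separate parameters. By (T3), each meets every line parallel to an axis in at most $N$ intervals, for a fixed $N$. Hence $Z_p\setminus Z_0$ occupies at most a fraction $pN\eta$ of the cube $|z-y|\le\epsilon$.

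Increasing $N$, we may also suppose that a line in direction $\mathbf e_i$ meets $\Omega$ in at most $N$ intervals on which $D_i\log q$ has constant sign. The integral of $|D_i\log q|$ over the part of the line in $S\cap\Omega$ is then at most $4pN$. Thus

$$\int_{S\cap\Omega}(G-1)\,dz\le4p^2N(2\epsilon)^{p-1}.$$

On $Z_0\cap\Omega$ we have $G-1>1/(2\eta\epsilon)$, and $S\setminus\Omega$ is null. So $S\cap Z_0$ occupies at most a fraction $4p^2N\eta$ of the cube. The claim follows for small $\eta$.

For $y\in A$, therefore, at least a quarter of all $h$ are admissible and satisfy $w(z^J)\ge\eta^2\epsilon^2$. Take $a$ from lemma 3 and put $\Psi=\{\Gamma+\epsilon^{-2}w(f-a)^2\}q$. Since $P_jf$ agrees at $z^{j-1}$ and $z^j$,

$$\{f(z^j)-f(z^{j-1})\}^2\le2\Gamma(z^j)+2\Gamma(z^{j-1}).$$

For these $h$ we also have $q(y)\le Cq(z^j)$ when $j\le J$. Consequently

$$\{f(y)-a\}^2q(y)\le C\sum_{j=0}^p\Psi(z^j).$$

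Average over $h$ and integrate over $y\in A$. Translation invariance and lemma 3 give $\int_A(f-a)^2\pi\le C\epsilon^{-2}\mathcal E(f)$. Moving $a$ to the nearest point of $[-1,1]$ cannot increase this integral, and inequality (3.6) completes the proof. $\square$

We now return to general $\pi$. The variance is an infimum of integrals $\int(f-a)^2\pi$ over constants $a$. The $i$th term of $\mathcal E(f)$ is the same infimum over functions $a(\theta_{-i})$. Both change by at most constant factors under assumption (A). So inequality (3.5) holds for $\pi$, with $\omega^*$ computed from $\pi_0$.

*Lemma 5.* For all $n$ and all $0<\epsilon\le1$,

$$\int d_n\pi\le C\{\omega^*(\epsilon)+\exp(-cn\epsilon^2)\}.$$

If $\omega^*(\epsilon)=O(\epsilon^s)$ with $s>0$, the sampler converges with order $s/2$.

*Proof.* Norms without a subscript are in $L^2(\pi)$. Let $f_0=f,f_1,\dots,f_p=Kf$ be the successive projections of $f$. Then $\|f\|^2-\|Kf\|^2=\sum_j\|f_j-f_{j-1}\|^2$. Moreover $\|f-P_if\|\le\|f-f_j\|$ when $f_j$ is in the range of $P_i$. As in Chlebicka *et al.* (2023), it follows that

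$$\mathcal E(f)\le p^2(\|f\|^2-\|Kf\|^2). \tag{3.7}$$

The same holds for the adjoint $K^*=P_p\cdots P_1$.

Next we find a minorization. Take a non-degenerate compact box $B\subset\Omega$. The density $K^{(1)}$ is positive almost everywhere on $B\times B$, so for some $\kappa>0$ the set $\{K^{(1)}<\kappa\}$ occupies less than $1/16$ of $B\times B$. Let $\Lambda$ consist of the points of $B$ for which this set occupies at most a quarter of both the corresponding row and the corresponding column. Then $\Lambda$ occupies at least half of $B$, and $K^{(2)}\ge\kappa^2\operatorname{vol}(B)/2$ on $\Lambda\times\Lambda$.

Put $P=K^2$ and $\nu=\pi(\cdot\mid\Lambda)$. Since $\pi$ is bounded on $B$, there is a $\delta>0$ for which

$$Lf=Pf-\delta1_\Lambda\nu(f)$$

defines a sub-Markov kernel. Its adjoint $L^*f=P^*f-\delta1_\Lambda\nu(f)$ is also sub-Markov. For $0\le f\le1$,

$$\|Lf\|^2\le\|Pf\|^2-\delta^2\pi(\Lambda)\nu(f)^2,\qquad\|f\|^2\le C\operatorname{var}_\pi(f)+2\nu(f)^2 ,$$

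and the first inequality has an analogue for the adjoints. Together with inequalities (3.5) and (3.7), these give

$$\|f\|^2\le C\epsilon^{-2}(\|f\|^2-\|Tf\|^2)+C\omega^*(\epsilon)$$

in two cases:

- $T\in\{P,P^*\}$, $|f|\le1$ and $\pi(f)=0$;
- $T\in\{L,L^*\}$ and $0\le f\le1$.

In each case $T$ preserves the class of functions. Let $b_n$ be the supremum of $\|T^nf\|^2$ over both cases. It is non-increasing, $b_0\le1$, and iteration gives

$$b_{m+n}\le C\omega^*(\epsilon)+\exp(-cn\epsilon^2)\,b_m . \tag{3.8}$$

By the Cauchy–Schwarz inequality, $\pi(L^{2n}1)=\langle L^{*n}1,L^n1\rangle\le b_n$, and similarly $\|\nu P^{2n}-\pi\|_1\le Cb_n$. The measure $P^{2n}(\theta,\cdot)-L^{2n}(\theta,\cdot)$ is a non-negative combination of the measures $\nu P^j$, with total weight $1-L^{2n}1(\theta)$. Applying $P^{2n}$ once more gives

$$d_{8n}(\theta)\le2L^{2n}1(\theta)+Cb_n . \tag{3.9}$$

Since $d_n$ is non-increasing, integration proves the first assertion.

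Suppose that $\omega^*(\epsilon)=O(\epsilon^{s})$, and put $\gamma=s/2$. In inequality (3.8) take $m=n$ and $\epsilon=M/\sqrt n$, where $\exp(-cM^2)\le2^{-\gamma-1}$. For large $n$ we obtain $(2n)^\gamma b_{2n}\le C+\frac12n^\gamma b_n$. Thus $b_n$ and $\int d_n\pi$ are $O(n^{-\gamma})$.

For the pointwise bound, iterate $\pi=\pi L+\delta\pi(\Lambda)\nu$ to obtain $\pi=\delta\pi(\Lambda)\sum_{j\ge0}\nu L^j$. The numbers $t_j=\nu L^j1$ are non-increasing and $\sum_{j\ge n}t_j=O(n^{-\gamma})$, so $t_n=O(n^{-\gamma-1})$. Hence $\sum_k2^{k\gamma}L^{2^k}1$ is integrable under every $\nu L^j$, and is finite $\pi$-almost everywhere. Wherever it is finite, $L^n1=O(n^{-\gamma})$, and inequality (3.9) applies. $\square$

*Theorem 1.* Under assumptions (A) and (B), the following hold.

(a) $\int d_n\pi\le C\{\omega(\epsilon)+\exp(-cn\epsilon^2)\}$ for all $n$ and all $0<\epsilon\le1$.

(b) If $\omega(\epsilon)=O(\epsilon^s)$ with $s>0$, the Gibbs sampler converges with order $s/2$.

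(c) Such an $s$ always exists.

*Proof.* Parts (a) and (b) follow from lemma 5. If $r(\theta)>8\epsilon$ and $|t|\le\epsilon$, expression (3.2) gives

$$|\log\pi_0(\theta^{i,t})-\log\pi_0(\theta)|\le3/8<\log2 .$$

So $\omega(\epsilon)\le p\,\pi_0(r\le8\epsilon)$. By lemma 2(a), $\int r_0^{-s}\pi_0<\infty$ for some $s>0$, and Markov's inequality gives (c). $\square$

*Corollary 1.* Suppose that the sampler converges with order $\gamma>1$, and that $\int|f|^k\pi<\infty$ for some $k>2\gamma/(\gamma-1)$. Then, from almost every starting value,

$$n^{-1/2}\sum_{j=1}^n\{f(\theta^{(j)})-\pi(f)\}$$

converges in law to a centred normal distribution, possibly degenerate.

*Proof.* The strong mixing coefficients of the stationary chain satisfy $\alpha_n\le\int d_n\pi$, so $\sum\alpha_n^{1-2/k}<\infty$. Together with the $k$th moment, this is the hypothesis of the central limit theorem of Ibragimov (1962). The conclusion passes to any starting value with $d_n(\theta)\to0$, because finitely many initial terms do not affect the limit. $\square$

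*Remark 1.* The order of updating is immaterial. The results also hold for the random scan $\bar K=p^{-1}\sum_iP_i$, with $d_n$ read as the total variation norm. Indeed $\bar K$ satisfies inequality (3.7), and $\bar K^{2p}\ge p^{-2p}K^2$ as kernels, so we may use $P=\bar K^{2p}$ in lemma 5.

### 4. BOUNDED CASE

For bounded densities with bounded support, the order has a lower bound that depends neither on the dimension nor on the formulae which define the target.

*Theorem 2.* Assume (A) and (B), and let $R$ be bounded.

(a) If $\pi_0$ is bounded, the Gibbs sampler converges with order $1/2$.

(b) If $\pi_0$ is Hölder continuous on $\mathbf R^p$ with exponent $\alpha\in(0,1]$, it converges with order $(1+\alpha)/2$.

(c) If in addition $\pi_0$ is tame, then in each case it converges with some strictly larger order.

In particular, if $\pi_0$ is tame and Lipschitz on $\mathbf R^p$, the central limit theorem of corollary 1 holds for every bounded $f$.

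*Proof.* Put $\alpha=0$ in case (a). Let $E$ be the $i$th event in equation (3.1), for some $|t|\le\epsilon$. On $E$ we have $\pi_0(\theta)\le2\{\pi_0(\theta)-\pi_0(\theta^{i,t})\}$. Hence $\pi_0\le\lambda$ on $E$, where $\lambda=C\epsilon^\alpha$. Put $u=\min(\pi_0,\lambda)$.

Apply (T3) to the sign of $D_i\log\pi_0$. Apart from finitely many points, almost every line in direction $i$ splits into a bounded number of intervals on which $\pi_0$ is monotone. So $u$ has essential variation at most $C\lambda$ along the line. Since $R$ is bounded,

$$\int1_E\,\pi_0\,d\theta_i\le2\int|u(\theta)-u(\theta^{i,t})|\,d\theta_i\le C\epsilon^{1+\alpha}. \tag{4.1}$$

Integration over $\theta_{-i}$ gives $\omega(\epsilon)=O(\epsilon^{1+\alpha})$. Parts (a) and (b) follow from theorem 1.

For (c), it is enough to show that the lines which meet $\Omega$ and have $P_i(r^2)<\epsilon^2$ form a set of measure $O(\epsilon^\delta)$ for some $\delta>0$. Here $P_i$ refers to $\pi_0$. Inequality (4.1) then gives $\omega^*(\epsilon)=O(\epsilon^{1+\alpha+\delta})$, and lemma 5 applies.

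Let $\psi=\min(r_0,\pi_0)$ on $\Omega$ and $\psi=0$ elsewhere, and put

$$\sigma(\theta_{-i})=\sup_{\theta_i}\ \inf_\phi\{\psi(\phi)+|\phi-\theta|\}.$$

This function is tame, and it is positive on the projection of $\Omega$. The inner infimum is 1-Lipschitz and at most $\psi$. So the line contains an interval of length $\sigma$ on which $r_0$ and $\pi_0$ are both at least $\sigma/2$. As $\int\pi_0\,d\theta_i\le C$, we obtain $P_i(r^2)\ge c\sigma^4$. Lemma 2(a), with $v=1$ on the bounded projection of $\Omega$, shows that a negative power of $\sigma$ is integrable. Markov's inequality gives the required bound. $\square$

### 5. UNBOUNDED CASE

When the density or its support is unbounded, the roughness can often be controlled by a single integral. For $s=2$, the condition below asks for finite Fisher information under rescaling of each co-ordinate.

*Theorem 3.* Assume (A) and (B). Suppose that $\pi_0$ is continuous away from the co-ordinate hyperplanes and that, for some $s\ge1$,

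$$\int_R\left|\theta_i\frac{\partial\log\pi_0}{\partial\theta_i}\right|^s\pi_0\,d\theta<\infty,\qquad1\le i\le p. \tag{5.1}$$

Then the Gibbs sampler converges with some order greater than $s/2$. If $s\ge2$, the central limit theorem of corollary 1 holds for every bounded $f$.

*Proof.* The function $G^s\pi_0$ is elementary and integrable. By lemma 2(a), condition (5.1) also holds for some $k>s$. Put $u=\pi_0^{1/k}$. Within an orthant, $u$ is continuous, piecewise $C^1$ and piecewise monotone along almost every line in direction $i$. It is therefore locally absolutely continuous there. On the event $E$ of the previous proof,

$$(1-2^{-1/k})\,u(\theta)\le\int_{-\epsilon}^{\epsilon}|D_iu|(\theta^{i,t})\,dt .$$

Raise this to the power $k$, apply Jensen's inequality and integrate. We obtain

$$\pi_0(E)\le C\epsilon^k\int|D_iu|^k\,d\theta\le C\epsilon^k\int|D_i\log\pi_0|^k\pi_0\,d\theta .$$

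Now use theorem 1 and corollary 1. $\square$

#### 5.1. Example

Let $\beta$ be a vector with a proper non-singular normal prior, and let $\tau$ have an independent proper gamma prior. Given these, the observations are independent. The $j$th is either normal with mean $m_j(\beta)$ and precision $\tau$, or binary with logit or probit predictor $m_j(\beta)$. Suppose that each $m_j$ is continuous, and is polynomial on each of finitely many semialgebraic pieces. Such predictors arise in factor and tensor models, errors-in-variables regression, non-centred random effects models and neural networks with rectified linear units.

Write $z_-=\max(-z,0)$. The logistic distribution function lies between constant multiples of $\exp(-z_-)$. The normal distribution function lies between constant multiples of $\exp(-z_-^2/2)/(1+z_-)$. These substitutions give an elementary $\pi_0$, which is continuous and positive on the connected set $\{\tau>0\}$. Its scores are bounded by a polynomial in $(\beta,\tau)$, and it is bounded by a constant multiple of the prior times a non-negative power of $\tau$. So condition (5.1) holds for every $s$.

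For every data set, therefore, the Gibbs sampler converges faster than any power of $n$ from almost every starting value. The central limit theorem holds for every function with a finite posterior moment of some order greater than 2. No identifiability or unimodality is needed.

### 6. SHARPNESS

We use two families with $p=2$. The first is a cusp of the kind studied by Roberts and Rosenthal (1998). For an integer $a\ge2$ and $0\le\alpha\le1$, let

$$\pi\propto\{\theta_1^a(1-\theta_1)-|\theta_2-\theta_1|\}^\alpha \tag{6.1}$$

on the region where $0<\theta_1<1$ and the expression in braces is positive. This density is uniform for $\alpha=0$, and otherwise it is Hölder continuous on $\mathbf R^2$ with exponent $\alpha$. The second is the heavy-tailed hierarchy of Papaspiliopoulos and Roberts (2008). For $s>0$, let

$$\pi\propto(1+\theta_1^2)^{-(s+1)/2}\exp\{-(\theta_2-\theta_1)^2/2\}. \tag{6.2}$$

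Both satisfy assumptions (A) and (B) with $\pi_0=\pi$.

*Theorem 4.* Put $\gamma=\{1+a(1+\alpha)\}/(2a-2)$ for density (6.1), and $\gamma=s/2$ for density (6.2).

(a) For every set $B$ of positive probability, $\liminf_n n^\gamma\int_Bd_n\pi>0$.

(b) If $\gamma<1$, some bounded function has infinite asymptotic variance.

(c) Density (6.2) has $\omega(\epsilon)=O(\epsilon^s)$, and its scores have finite moments of every positive order below $s$.

*Proof.* In stationarity the first co-ordinate is a reversible Markov chain, whose operator $T$ has spectrum in $[0,1]$. For a function $g$ of $\theta_1$ with $0\le g\le1$, put

$$\Delta=\langle g,(I-T)g\rangle=E\operatorname{var}\{g(\theta_1)\mid\theta_2\}\le E\{g(\theta_1)-g(\theta_2)\}^2 .$$

Since $1-z^n\le n(1-z)$ on $[0,1]$, we have $E\{g(\theta_1^{(n)})-g(\theta_1^{(0)})\}^2\le2n\Delta$. Let $B'=B\cap\{g=0\}$. Testing $d_n$ against $g^2$ gives

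$$\int_Bd_n\pi\ge\pi(B')\,\pi(g^2)-2n\Delta . \tag{6.3}$$

For density (6.1), take $g(x)=(1-x/t)_+$ with $t$ small, and put $M=t^{2-2a}$. The marginal density of $\theta_1$ is proportional to $\{\theta_1^a(1-\theta_1)\}^{1+\alpha}$. On $R$ we have $|\theta_2-\theta_1|\le\min(\theta_1^a,\theta_1/4)$.

For density (6.2), take $g(x)=\min\{1,(x/t-1)_+\}$ with $t$ large, and put $M=t^2$. Here $\pi(\theta_1>t)$ has exact order $t^{-s}$, and $Z=\theta_2-\theta_1$ is standard normal and independent of $\theta_1$.

In both cases $g$ is $t^{-1}$-Lipschitz, and these facts give, as $M\to\infty$,

$$\pi(g^2)\ge cM^{-\gamma},\qquad\Delta\le CM^{-\gamma-1},\qquad\pi(g>0)\to0 .$$

Choosing $M$ to be a large multiple of $n$ in inequality (6.3) proves (a).

For (b), let $f$ be the indicator of $\{\theta_1<\frac12\}$ in the first case and of $\{\theta_1>0\}$ in the second. Let $\mu$ be the spectral measure of $f-\pi(f)$. The asymptotic variance is $\int(1+z)(1-z)^{-1}d\mu(z)$. By the Cauchy–Schwarz inequality it is at least

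$$\operatorname{cov}_\pi(f,g)^2/\Delta=\{1-\pi(f)\}^2\pi(g)^2/\Delta\ge cM^{1-\gamma},$$

which is unbounded when $\gamma<1$.

For (c), put $W=(|\theta_1|+|Z|)(1+|Z|)$. By independence, $\pi(W>t)=O(t^{-s})$. The scores are bounded by $s+1+W$. Multiplying one co-ordinate by $e^t$, with $|t|\le\epsilon$, changes $\log\pi$ by at most $(s+1)\epsilon+2\epsilon W+2\epsilon^2W^2$. Both assertions follow. $\square$

Density (6.2) therefore attains the order in theorem 1(b) for every $s$, and it shows that no fixed order larger than $s/2$ is possible in theorem 3. As $a\to\infty$, the value of $\gamma$ for density (6.1) decreases to $(1+\alpha)/2$, so the orders in theorem 2(a) and 2(b) are optimal. Since $B$ is arbitrary, this applies to the pointwise rates as well as to the averaged rates. By part (b), a finite asymptotic variance is no longer guaranteed if the Lipschitz condition is weakened to a Hölder exponent below 1, or if the second moment of the score is weakened to a lower moment.

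### 7. CONCLUSION

For elementary targets, communication alone forces the Gibbs sampler to converge polynomially from almost every starting value. For bounded targets with bounded support, the boundary effects noted by Roberts and Polson (1994) can slow convergence to any order above $1/2$ that density (6.1) realizes, but never below order $1/2$. For continuous targets, a moment of the score can replace a drift function in proving a central limit theorem.

The results have limits. The orders are optimal for the classes considered, but an individual sampler may be much faster, and we do not characterize geometric convergence. The constants depend on the target and are not explicit, so the bounds do not yet prescribe a run length. Models with an unknown shape parameter in an exponent are in general not elementary, and would need a replacement for lemma 2.
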